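\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newenvironment{proof}{\par\noindent{\em Proof:} }{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bp}{\bar p}

\begin{document}

\title{Capacity-Achieving Codes against Online Adversaries\\ with Polylogarithmic Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An {\em online} adversary watches a codeword $\bx=(x_1,\dots,x_n)$ go by and may change $pn$ of its symbols, deciding on $x_i$ before he sees $x_{i+1}$. We study {\em local} decoding against such an adversary: the receiver wants a single message bit and may read only a few received symbols. Against an adversary who sees the whole codeword in advance, it is a long-standing open problem whether constant rate is compatible with a polylogarithmic number of queries over a fixed alphabet.

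We show that against online adversaries it is, and that no rate need be given up. For every fixed alphabet, including the binary one, and every rate below the online capacity, we construct explicit codes in which each message bit is recovered with $\mathrm{polylog}(n)$ queries and time, with error probability $2^{-\Omega(\log^2 n)}$. The encoder uses private coins. There is no shared key and no feedback, and the adversary is computationally unbounded and knows the message. We also show that every positive rate requires $\Omega(\log n)$ queries, so the locality is optimal up to the power of the logarithm.

The main tool is a recursion of parity checks, each drawn at random only after the adversary has committed to his errors on the bits being checked.
\end{abstract}

\section{Introduction}

Alice encodes a long message $u$ into a codeword $\bx=x_1,\dots,x_n$ over a fixed alphabet of size $q$ and sends it to Bob. A jammer, Calvin, may alter $pn$ of the symbols. Bob stores the word he receives, and later wants one bit of $u$. How much of the stored word must he read, and how much rate must Alice give up so that he reads little?

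If Calvin is {\em omniscient}, meaning that he sees all of $\bx$ before acting, this is the problem of locally decodable codes~\cite{KT00}. At constant rate the best published construction, due to Kopparty, Meir, Ron-Zewi and Saraf~\cite{KMRS17}, makes $\exp(O(\sqrt{\log n\log\log n}))$ queries. The known lower bounds are only about $\log n$. Whether polylogarithmically many queries suffice is a central open question of the area; see~\cite{BZ26} for a recent account.

\paragraph{Online adversaries}
Dey, Jaggi and Langberg~\cite{DJL08} asked what is gained when Calvin is {\em online}, so that his action on $x_i$ cannot depend on later symbols. For large alphabets and a jammer with no delay, they found that nothing is gained in rate: the capacity is $1-2p$, as for an omniscient jammer. They left small alphabets open. The capacity there was determined by Chen, Jaggi and Langberg~\cite{CJL15,CJL19}, whose binary codes meet the upper bound of~\cite{DJLS13}. Write $\theta=1-1/q$ and let $H_q$ be the $q$-ary entropy function. By~\cite[Theorem 1.1]{CJL19}, the capacity with a stochastic encoder is zero for $p\ge\theta/2$, and for $p<\theta/2$ it is
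\begin{equation}\label{eq:cap}
C_q(p)=\min_{0\le\bp\le p}\ \alpha(\bp)\left(1-H_q\!\left(\frac{\bp}{\alpha(\bp)}\right)\right),
\qquad \alpha(\bp)=1-\frac{2(p-\bp)}{\theta}.
\end{equation}
This tends to $1-2p$ as $q$ grows. For $q=2$ and $p\le0.08$ it equals the Shannon capacity $1-H_2(p)$. The codes of~\cite{CJL15,CJL19} are random, and their decoders read the entire received word.

\paragraph{Local decoding}
Constant rate with polylogarithmic locality is known under several relaxations. One may give Alice and Bob a secret key~\cite{OPS07,CLZ20}, hide the codeword from Calvin altogether~\cite{CLZ20}, or limit his computational resources~\cite{BKZ19}. One may instead let Bob abort~\cite{KM24}, let him be wrong on a small fraction of the message~\cite{DHIP26}, or let each query return $n^{\Omega(1)}$ bits~\cite{Yan25}. We use none of these. Our Calvin eventually sees everything that Bob could see. His only handicap is the order in which he sees it.

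\paragraph{Our results}
Our main result is that this handicap is enough, at every rate below capacity.

\begin{theorem}[local decoding at capacity]\label{the:main}
There is an absolute constant $c$ such that the following holds. Fix $q\ge2$, $0<p<\theta/2$ and $0<R<C_q(p)$. For all sufficiently large $n$ there is an explicit $q$-ary code of length $n$ and rate at least $R$, with a stochastic encoder that runs in time $O(n\log^c n)$ and an adaptive local decoder that uses $O(\log^c n)$ queries and time. For every message, every message bit and every online adversary who changes at most $pn$ symbols, the decoder errs with probability $2^{-\Omega(\log^2n)}$ over the coins of the encoder and decoder.
\end{theorem}

The implied constants depend on $q$, $p$ and $R$. They are very large, and we have not tried to optimize them or $c$. Decoding every bit recovers the whole message with vanishing error, so by the converse in~\cite{CJL19} the theorem fails for $R>C_q(p)$. In particular, the theorem gives capacity-achieving codes with near-linear encoding and decoding time over every fixed alphabet. It also covers the delayed and jam-or-listen adversaries of~\cite{DJL08}, who are special cases, although their capacities may be higher than $C_q(p)$.

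The proof rests on a code of small positive rate for a channel that carries packets of constant size. Each received packet comes with a confidence weight. Its {\em gain} is this weight if the packet is right and minus the weight if it is wrong. The channel acts online on batches of $\Lambda$ packets; see Section~\ref{sec:defns}.

\begin{theorem}[online packet channels]\label{the:packet}
For every $\e\in(0,1)$ there are $B$ and $\rho>0$ such that, for every fixed $\Lambda$ and all sufficiently large $N$, there is an explicit stochastic encoding of $\lfloor\rho N\rfloor$ bits into $N$ packets of $B$ bits with the following property. For every message and every $\Lambda$-online packet channel,
\[
\Pr[\text{the average gain is at least $\e$ and some bit is decoded wrongly}]\le 2^{-\Omega(\log^2N)}.
\]
Each bit is decoded with $O(\log^{c'}N)$ queries and time, and encoding takes time $O(N\log^{c'}N)$, where $c'$ is an absolute constant.
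\end{theorem}

Lastly, the sampling arguments of~\cite{KT00,DJKLR02} can be adapted to our model. They show that the query complexity in Theorem~\ref{the:main} is within a polynomial of the best possible.

\begin{theorem}[lower bound]\label{the:lower}
Fix $q$, $p>0$ and $R>0$. Suppose that a $q$-ary stochastic code of rate at least $R$ has a local decoder that recovers each bit with probability at least $2/3$ against every online adversary who changes at most $pn$ symbols. Then the decoder makes $\Omega(\log n)$ queries.
\end{theorem}

\paragraph{Outline of proof techniques}
A natural first attempt at Theorem~\ref{the:packet} is to permute the codeword using a short key, as is done against oblivious jammers~\cite{GS16,CLZ20}, and to send the key last. This does not hide the permutation. Calvin knows the message, so he can identify the key from the first symbols, and then destroy the few symbols that Bob will need.

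We instead let Calvin destroy the bit that Bob wants. Suppose a string $X$ has already been sent and has arrived with very few errors. Alice now partitions it at random into sets of size $L$ and sends the parity of each set. The $L-1$ partners of Bob's bit were chosen after the errors, so they are probably intact. Bob therefore needs one bit of a string that is $L$ times shorter than $X$. Calvin may destroy that bit as well, so Alice repeats the step on the string of parities. Each round makes a {\em single} recursive call, and so the query costs of the rounds add instead of multiplying. After $\log N$ rounds the string is short enough to be read in full.

Calvin could still wipe out one entire round. We therefore divide time into $O(\log N)$ slots, and let each slot carry parities, at every depth, for all earlier slots. Any sufficiently long sequence of lightly jammed slots then supports the recursion. To let Bob find such slots, Alice follows each slot with a random spot check of what she sent in it.

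For Theorem~\ref{the:main} the parities must be delivered at almost no cost in rate. They cannot have positions of their own, since Calvin could afford to jam all of these. We embed them in the inner codewords, of constant length, that carry the message. Such short codewords normally waste rate, because Calvin can overwhelm some of them and leave the redundancy of the others unused. To prevent this, Alice transmits in a constant number of stages, and before each stage she merges the message blocks at random into larger groups. This spreads Calvin's past damage evenly. We show that the resulting code simulates a packet channel, and that $R<C_q(p)$ forces this channel to have positive average gain.

Several ingredients come from earlier work. Using later symbols to vouch for earlier ones is an idea of~\cite{DJL08}. Fresh coins in each stage, with list decoding followed by disambiguation, are from~\cite{CJL15}, and pruning lists by hashing is from~\cite{Gur03,Lan04}. Our deterministic building blocks are the expander constructions of~\cite{ABNNR92,AEL95}, which~\cite{KMRS17} applied to local decoding, and our weights are those of generalized minimum distance decoding~\cite{For66}. Parities of random sets serve as hints in private information retrieval~\cite{CK20}, and shrinking cascades of checks appear in~\cite{Spi96}. To our knowledge, the online recursion and the staged merging are new.

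\paragraph{Outline}
Section~\ref{sec:defns} gives the model and the standard tools. Theorem~\ref{the:packet} is proved in Section~\ref{sec:packet} and Theorem~\ref{the:main} in Section~\ref{sec:main}. Section~\ref{sec:conc} lists open questions. The Appendix has a table of parameters and the proof of Theorem~\ref{the:lower}.

\section{Definitions and Notation}\label{sec:defns}

Logarithms are to base $2$. We write $[i]=\{1,\dots,i\}$ and $x^+=\max\{x,0\}$. The alphabet is $\Sigma$, with $|\Sigma|=q$, and $\Delta$ is relative Hamming distance. Put $I(\delta)=1-H_q(\delta)$ for $0\le\delta\le\theta$ and $I(\delta)=0$ for $\delta>\theta$. The function $I$ is continuous, convex and non-increasing. A ball of relative radius $\delta$ contains at most a fraction $q^{-I(\delta)\ell}$ of $\Sigma^\ell$.

{\bf Alice:} She maps a message $u\in\{0,1\}^k$ and her private coins to $\bx\in\Sigma^n$. She learns nothing about what Bob receives.

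{\bf Calvin:} He chooses $y_i$ as a function of $x_1,\dots,x_i$, subject to $\Delta(\bx,\by)\le p$. The function may depend on the code, on $u$ and on the index that Bob will ask for. By fixing his coins we take him to be deterministic.

{\bf Bob:} Given $j\in[k]$, he makes randomized adaptive queries to $\by$ and outputs a guess for $u_j$.

{\bf Code parameters:} The rate is $k/(n\log q)$. The error probability is over the coins of Alice and Bob, and is maximized over $u$, $j$ and Calvin. A family is {\em explicit} if one encoding algorithm and one decoding algorithm serve all block lengths. They may contain finite tables that do not depend on the block length.

{\bf Packet channels:} A packet channel is a function from $z_1,\dots,z_N\in\{0,1\}^B$ to pairs $(\hat z_i,w_i)\in\{0,1\}^B\times[0,1]$, $i\in[N]$. It is {\em $\Lambda$-online} if, for every multiple $i$ of $\Lambda$, the first $i$ pairs depend only on $z_1,\dots,z_i$. The {\em gain} of packet $i$ is $w_i$ if $\hat z_i=z_i$ and $-w_i$ otherwise. A query returns one pair. Arithmetic on weights has unit cost; in our application they come from a fixed finite set of rationals. If a packet is split into parts that inherit its weight, then each part has at least the gain of the whole.

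{\bf Lines:} Pad a string $X$ of at most $LW$ bits with zeros and view it as an array $X(i,x)$ with $i\in[L]$ and $x\in\Z_W$. A {\em shift} $r\in\Z_W^L$ partitions the array into the $W$ {\em lines} $\{(i,x+r_i):i\in[L]\}$, indexed by $x\in\Z_W$. If $r$ is uniform, the line through a fixed position meets the other rows in independent uniform positions.

{\bf Standard tools:} We use the inequalities of Hoeffding and McDiarmid. We also use the Chernoff bound in the following form: a sum of independent indicators with mean at most $E$ reaches $x\ge6E$ with probability at most $2^{-x}$. We need three more facts.

\begin{fact}[expanders]\label{f:exp}
For each $\lambda\in(0,1)$ there is an even $Q$ with $\lambda^{-2}\le Q\le(2/\lambda)^{O(1)}$ such that, for all $M$ above an absolute constant, there is a $Q$-regular bipartite multigraph with $M$ vertices per side and the following property. If $f$ is a real function on one side, and $f'(v)$ is its average over the edges at a vertex $v$ of the other side, then
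\[
\avg_v\,(f'(v)-\avg f)^2\le\lambda^2\avg f^2 .
\]
The edges at a vertex can be listed in time $(Q\log M)^{O(1)}$.
\end{fact}
Such graphs are powers of strongly explicit constant-degree expanders, which exist on every number of vertices~\cite{Gol20}.

\begin{fact}[concatenated codes~\cite{For66}]\label{f:code}
For every sufficiently small $\delta>0$ and all sufficiently large $L$, there is a binary linear code of length $L$ with at most $\delta^{1/3}L$ parity checks that can be constructed, encoded and decoded from $\delta L$ errors in time $L^{O(1)}$.
\end{fact}
For instance, concatenate a Reed--Solomon code with a greedy linear code, both of relative distance $3\sqrt\delta$. In particular there are an absolute constant $\delta_0>0$ and, for each large $m$, an efficient code $\cC:\{0,1\}^m\to\{0,1\}^{2m}$ that corrects a fraction $\delta_0$ of errors.

\begin{fact}[hashing]\label{f:hash}
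Let the {\em $b$-bit hash} of an $L$-bit string be the value, at a uniform key in $\F_{2^b}$, of the polynomial with these bits as coefficients. Two fixed distinct strings have the same hash with probability at most $L2^{-b}$.
\end{fact}

\section{Proof of Theorem~\ref{the:packet}}\label{sec:packet}

Let $\xi=1/\lceil10/\e\rceil$. We first build two deterministic codes for use inside a slot. One carries a long string and is decoded approximately. The other carries a short string and reports its own confidence. We then describe Alice's encoder and Bob's decoder.

Both codes end with the same {\em voting map} from $M$ bits to $M$ packets. Take the graph of Fact~\ref{f:exp} with $\lambda=\xi\delta_0/2$, and call its degree $B_0$. Copy bit $i$ onto all edges at left vertex $i$, and let a packet consist of the $B_0$ bits at a right vertex. A bit is decoded by a vote of its copies, weighted by the weights of their packets. The margin in favor of the true value is at least the sum of the gains of these packets. So if the average gain is at least $\xi$, a bit can be wrong only when its local average gain is at least $\xi$ below the global one. By Fact~\ref{f:exp},
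\begin{equation}\label{eq:vote}
\text{average gain}\ \ge\xi\quad\Longrightarrow\quad\text{at most $\delta_0^2M/4$ bits are wrong.}
\end{equation}

\begin{lemma}[payload code]\label{lem:payload}
For small $\gamma>0$ and $M\ge\gamma^{-O(1)}$, there is an encoding of $\lfloor M/8\rfloor$ bits into $M$ packets of $B_0$ bits, with a deterministic decoder that computes any bit of an estimate in time $O((\log M/\gamma)^{O(1)})$. If the average gain is at least $\xi$, the estimate has at most $\gamma M$ wrong bits.
\end{lemma}

\begin{proof}
Take the graph of Fact~\ref{f:exp} with $\lambda=\delta_0\sqrt\gamma/2$, degree $Q$, and $M'=\lfloor M/(2Q)\rfloor\ge M/(4Q)$ vertices per side. Give each left vertex $Q/2$ input bits, encode them by $\cC$, and put the resulting $Q$ bits on its edges. At each right vertex, encode the $Q$ bits on its edges by $\cC$ again. Pad the resulting $2QM'$ bits to length $M$ and apply the voting map. The decoder undoes these three steps around the left vertex that holds the desired bit.

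By~\eqref{eq:vote}, at most $\delta_0M/(8Q)\le\delta_0M'/2$ right vertices receive more than $2\delta_0Q$ wrong bits. All other right vertices are decoded correctly. A left vertex fails only if more than a fraction $\delta_0$ of its edges lead to failed right vertices. By Fact~\ref{f:exp}, this happens for at most a fraction $\lambda^2/(\delta_0/2)^2=\gamma$ of the left vertices.
\end{proof}

\begin{lemma}[bulletin code]\label{lem:bulletin}
Let $m$ be large and let $M$ be a multiple of $2m$. There is an encoding of $m$ bits into $M$ packets of $B_0$ bits, with a decoder that makes $2m$ queries, runs in time $O((m\log M)^{O(1)})$, and outputs a string and a weight $w\in[0,1]$. Call $w$ the signed weight if the string is correct, and $-w$ otherwise. If the received word has average gain $G$, then the signed weight is at least $G-3\xi$, except with probability $\exp(-\xi^2m)$.
\end{lemma}

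\begin{proof}
Apply $\cC$ and then the voting map. This gives a code of $2m$ packets which, by~\eqref{eq:vote}, is decoded correctly whenever the average gain is at least $\xi$. The codewords of two distinct strings agree on less than a fraction $\xi$ of the packets. Otherwise, receiving their common packets with weight $1$ and all others with weight $0$ would give average gain at least $\xi$ for both.

Repeat the codeword $M/(2m)$ times. For each of the $2m$ coordinates, the decoder reads an independent uniformly chosen copy. By Hoeffding's inequality the sample has average gain $G'\ge G-\xi$, except with the stated probability. The decoder decodes the sample and re-encodes the result. It computes the average gain $G''$ of the sample relative to this new codeword, and sets $w=(G'')^+$.

If the string is correct, then $w\ge G''=G'$. If it is wrong, then $G'<\xi$. In that case also $G'+G''\le2\xi$, because the two gains sum to at most zero wherever the two codewords differ. Hence $-w\ge\min\{0,G'-2\xi\}=G'-2\xi$.
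\end{proof}

\paragraph{Alice's encoder}
Set
\[
D=\lceil\log N\rceil,\quad T=2D/\xi,\quad J=D^2,\quad L=2TDJ,\quad m=D^{10},\quad \gamma=\frac1{768LD^2J}.
\]
Let $M$ be the largest multiple of $2m\Lambda$ that is at most $N/T$. The first $TM$ packets form $T$ consecutive {\em slots} of $M$ packets. The remaining $o(N)$ packets are zero.

Let $b=\lceil\log T\rceil$, and let $k_0$ be the largest multiple of $b$ that is at most $M/16$. Alice cuts her message into $k_0/b$ blocks of $D$ elements of $\F_{2^b}$, and encodes each block by a Reed--Solomon code of length $T$. The $s$-th symbols of all these codewords form the $s$-th {\em share}, a string of $k_0$ bits. The message may have $Dk_0\ge\xi N/36$ bits, so we take $\rho=\xi/36$.

Define $W_d=\lceil k_d/L\rceil$ and $k_{d+1}=TW_d$ for $0\le d<D$. Then $W_{d+1}\le\lceil W_d/2\rceil$ and $W_0\le 2^{D-1}$, so $W_{D-1}=1$ and $k_D=T$. Let $S=\lfloor M/(16DJ)\rfloor$. For large $N$ and $d\ge1$ we have $k_d\le k_1\le M/(32DJ)+T\le S$.

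Alice keeps $J$ independent {\em hierarchies} of parities. Hierarchy $h\in[J]$ has a string $X^h_{d,s}$ of $k_d$ bits for each depth $0\le d\le D$ and slot $s\in[T]$. The string $X^h_{0,s}$ is the $s$-th share. At the start of slot $s$, Alice draws a fresh uniform shift $r^h_{d,s}\in\Z_{W_d}^L$ for each $h$ and each $d<D$. The string $X^h_{d+1,s}$ consists of $T$ blocks of $W_d$ bits. For $s'<s$, block $s'$ lists the parities of the lines of $X^h_{d,s'}$ under the shift $r^h_{d,s}$. The other blocks are zero.

Packets have $B=2B_0$ bits. In slot $s$, their two halves carry the following strings.
\begin{itemize}
\item The {\em payload}, encoded by Lemma~\ref{lem:payload}. It consists of the $s$-th share and $\lfloor S/k_d\rfloor$ copies of $X^h_{d,s}$ for each $h$ and each $1\le d<D$. Its length is at most $k_0+DJS\le M/8$.
\item The {\em bulletin}, encoded by Lemma~\ref{lem:bulletin}. It lists the records of slots $1,\dots,s-1$.
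\end{itemize}
The {\em record} of slot $s$ is written after that slot has been sent. It contains the shifts $r^h_{d,s}$, the strings $X^h_{D,s}$, and an {\em audit}. The audit consists of $D^2$ fresh independent uniform positions in slot $s$, with the packets that Alice sent there. A record has $O(D^8)$ bits, so a bulletin fits in $m$ bits.

\paragraph{Bob's decoder}
Let $G_s$ be the average gain in slot $s$, and call the slot {\em good} if $G_s\ge\xi$. Let $\hat G_s$ be the average gain on its audited positions. Bob can compute $\hat G_s$ once he knows the record of slot $s$. He proceeds as follows, and outputs $0$ if some step cannot be carried out.
\begin{enumerate}
\item He decodes all $T$ bulletins. For $s=1,2,\dots$ he determines the record of slot $s$ by a weighted vote of the bulletins of slots $s+1,\dots,T$. He {\em marks} slot $s$ if $\hat G_s\ge2\xi$. He stops once $2D$ slots are marked.

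\item Let $s_1<\dots<s_D$ be the last $D$ marked slots, and let $s_0$ be one of the first $D$. To find the bit at position $a_0$ of share $s_0$, he does the following in each hierarchy $h$. For $d=0,\dots,D-1$, he takes the line of $X^h_{d,s_d}$ through $a_d$ under the shift $r^h_{d,s_{d+1}}$. Let $P_d$ be the other $L-1$ positions of this line, and let $a_{d+1}$ be the position of its parity in $X^h_{d+1,s_{d+1}}$. Then
\begin{equation}\label{eq:tele}
X^h_{0,s_0}(a_0)=X^h_{D,s_D}(a_D)\oplus\bigoplus_{d=0}^{D-1}\ \bigoplus_{a\in P_d}X^h_{d,s_d}(a).
\end{equation}
The first term on the right is in a record. Bob reads the bits in $P_d$ from his estimate of the payload of slot $s_d$, using a uniformly chosen copy of $X^h_{d,s_d}$. Padding bits are known to be zero. He takes the majority of the $J$ values of~\eqref{eq:tele}.

\item The desired message bit lies in one Reed--Solomon block. Bob uses Step 2 to obtain the symbol of that codeword in each of the first $D$ marked slots, and interpolates.
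\end{enumerate}
The numbers $D,T,J,L,m$ and $1/\gamma$ are $O(\log^{10}N)$, which gives the stated query and time bounds. It remains to bound the error. Since $\Lambda$ divides $M$, what Bob receives in a slot is determined by what Alice has sent up to the end of that slot.

\begin{claim}\label{cl:mark}
Except with probability $2^{-\Omega(\log^2N)}$, the following holds. If the overall average gain is at least $\e$, then Step 1 obtains only correct records and marks $2D$ slots, all of them good.
\end{claim}

\begin{proof}
The audited positions of slot $s$ are independent of the gains in that slot. By Hoeffding's inequality we may therefore assume $|\hat G_s-G_s|\le\xi$ for all $s$. We may also assume that the conclusion of Lemma~\ref{lem:bulletin} holds in every slot. An overall gain of at least $\e\ge10\xi$ gives $\sum_sG_s\ge9\xi T$.

Suppose that Bob reaches slot $s$ with correct records so far. Fewer than $2D$ slots are marked, and each earlier unmarked slot has gain below $3\xi$. Therefore
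\[
\sum_{s'\le s}G_{s'}\le2D+3\xi T=4\xi T,\qquad\text{and so}\qquad\sum_{s'>s}G_{s'}\ge5\xi T .
\]
In particular $s<T$. The signed weights of the later bulletins sum to at least $5\xi T-3\xi T>0$, so the vote returns the correct record. By induction all records he obtains are correct, and he stops before reaching slot $T$. A marked slot has $G_s\ge\hat G_s-\xi\ge\xi$.
\end{proof}

Calvin influences which slots get marked. For example, he can ruin a slot because he dislikes its shifts. We handle this by analyzing every fixed sequence of slots.

\begin{claim}\label{cl:chain}
Fix slots $s_0<s_1<\dots<s_D$ and a position $a_0$, and run Step 2 on them with the true records. The probability that these slots are all good and the answer is wrong is at most $2^{-J/2}$.
\end{claim}

\begin{proof}
Say that the pair $(d,h)$ {\em fails} if slot $s_d$ is good and one of the bits read for $P_d$ in hierarchy $h$ is wrong. Order the $DJ$ pairs lexicographically. Condition on all coins that Alice draws up to the end of slot $s_d$, and on the shifts and copies used by the pairs before $(d,h)$. This determines which earlier pairs fail. It also determines the position $a_d$, whether slot $s_d$ is good, and the set of wrong bits in the estimate of its payload. The shift $r^h_{d,s_{d+1}}$ and Bob's choice of copy are still uniform.

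The copies of $X^h_{d,s_d}$ occupy at least $S/2$ payload bits, so their number times $W_d$ is at least $S/(2L)$. Hence any given payload bit is read with probability at most $2L/S$. In a good slot at most $\gamma M$ payload bits are wrong. Since $S\ge M/(32DJ)$, the conditional probability that $(d,h)$ fails is at most
\[
2\gamma ML/S\le64\gamma LDJ=\frac1{12D}.
\]
If all the slots are good, a wrong majority requires at least $f=\lceil J/2\rceil$ failed pairs. This has probability at most $\binom{DJ}{f}(12D)^{-f}\le(e/6)^f\le2^{-J/2}$.
\end{proof}

There are at most $2^TN=2^{O(\log N)}$ choices of slots and position, while $J\ge\log^2N$. A union bound over these choices, together with Claim~\ref{cl:mark}, proves Theorem~\ref{the:packet}. Note that $B$ and $\rho$ do not depend on $\Lambda$.
\hfill\rule{1.5ex}{1.5ex}

\section{Proof of Theorem~\ref{the:main}}\label{sec:main}

The capacity formula enters only through the following lemma. It says that if some set of positions delivers little more information than $R$, then Calvin cannot afford error rate $\theta/2$ on the remaining positions.

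\begin{lemma}\label{lem:budget}
If $R<C_q(p)$, there is $\e\in(0,1)$ with the following property. Let $\nu_v\ge0$ and $p_v\in[0,1]$ be finitely many numbers with $\sum_v\nu_v=1$ and $\sum_v\nu_vp_v\le p$. Then for every index set $A$,
\[
\sum_{v\in A}\nu_vI(p_v)\le R+\e\quad\Longrightarrow\quad\sum_{v\notin A}\nu_v(\theta-2p_v)\ge\e .
\]
\end{lemma}

\begin{proof}
Let $F(\nu,\bp)=\nu I(\bp/\nu)$, with $F(0,\bp)=0$. This function is uniformly continuous on $[0,1]\times[0,p]$ and non-decreasing in $\nu$. By~\eqref{eq:cap}, $F(\alpha(\bp),\bp)\ge C_q(p)$. So for small $\e$ we have $F(\nu,\bp)>R+\e$ whenever $\nu\ge\alpha(\bp)-\e/\theta$.

Take $\nu=\sum_{v\in A}\nu_v$ and $\bp=\sum_{v\in A}\nu_vp_v$. Convexity of $I$ gives $F(\nu,\bp)\le R+\e$, so $\nu<\alpha(\bp)-\e/\theta$. The sum over $v\notin A$ is at least $\theta(1-\nu)-2(p-\bp)=\theta(\alpha(\bp)-\nu)\ge\e$.
\end{proof}

\paragraph{Parameters}
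Take $\e$ from Lemma~\ref{lem:budget}. Put $\e_1=\e/16$ and $\eta=\frac14\min\{\e,I(\theta-\e_1)\}$. Let $B$ and $\rho$ be given by Theorem~\ref{the:packet} for gain $\e/2$. Next choose a large integer $K$, and put
\[
\tau=\exp(-\sqrt K),\qquad\mu=\lceil KB/\eta\rceil,\qquad\lambda=\eta\tau/(4K).
\]
Let $Q$ be the degree given by Fact~\ref{f:exp} for $\lambda$. Finally choose a large multiple $\ell_0$ of $\mu$, and put $\ell_t=Q^t\ell_0$. Each time, ``large'' is relative to the constants chosen earlier. None of these constants depends on $n$.

We assume that $K\ell_K$ divides $n$. For other lengths, first increase $p$ and $R$ slightly, which the continuity of $C_q$ permits, and append $O(1)$ dummy symbols.

\paragraph{Alice's encoder}
The transmission has $K$ {\em stages} of length $n/K$. For $0\le t\le K$ there are $n_t=n/(K\ell_t)$ {\em nodes} of level $t$. For $t\ge1$, stage $t$ is cut into intervals of length $\ell_t$, one for each node $v$ of level $t$. We write $\bx_v$ and $\by_v$ for the words sent and received in that interval, and $p_v=\Delta(\bx_v,\by_v)$.

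{\em Labels.} Each node $v$ of level $t$ has a {\em true label} $a_v$ in a set $\cA_t$. Let $\kappa=\lceil RK\ell_0\log q\rceil$ and $\cA_0=\{0,1\}^\kappa$. The true labels of level $0$ are the consecutive blocks of $u$. Thus $k=\kappa n_0\ge Rn\log q$.

For $t\ge1$, split the nodes of level $t-1$ into $n_t$ consecutive {\em cells} of size $Q$. Join the cells to the nodes of level $t$ by the graph of Fact~\ref{f:exp}. All of this is public. At the start of stage $t$, Alice matches the $Q$ members of each cell to its $Q$ edges, uniformly at random and independently across cells. The {\em children} of a node $v$ of level $t$ are the $Q$ nodes matched to its edges. Write $v[j,i]$ for the $i$-th member of the cell at the other end of the $j$-th edge of $v$. If the children of $v$ are $v[1,i_1],\dots,v[Q,i_Q]$, then
\[
a_v=\big((i_j,a_{v[j,i_j]})\big)_{j\in[Q]}\ \in\ \cA_t=([Q]\times\cA_{t-1})^Q .
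\]
Any $a\in\cA_t$, read as a label of $v$, names $Q^t$ nodes of level $0$, possibly with repetitions, and proposes a block for each.

{\em Side messages.} Let $L=\lceil\log^3n\rceil$ and $W=\lceil k/L\rceil$, and view $u$ as an $L\times W$ array. After each stage $t<K$, Alice uses fresh coins to form a {\em side message} $U_t$ with three parts.
\begin{enumerate}
\item[(i)] For each node $v$ of level $t$, an independent key and the $\lceil2\sqrt\tau\,\ell_t\log q\rceil$-bit hash of $a_v$.
\item[(ii)] A uniform shift in $\Z_W^L$, and the syndrome of each line of $u$ under this shift. Syndromes are taken in the code of Fact~\ref{f:code} with $\delta=7\sqrt\tau$.
\item[(iii)] One more key, and the $\lceil\log^2n\rceil$-bit hash of each of these lines.
\end{enumerate}

{\em Packets.} One packet of $KB$ bits is attached to every $\mu$ consecutive channel uses. It is split into $K$ {\em lanes} of $B$ bits. In stages $t+1,\dots,K$, lane $t$ carries the encoding of $U_t$ given by Theorem~\ref{the:packet}, with its own coins. Unused lanes are zero. The length of $U_t$ is at most an absolute constant times $\tau^{1/6}n\log q$, plus $o(n)$. The lane has room for at least $\lfloor\rho n/(K\mu)\rfloor$ bits. Since $K\mu$ grows quadratically in $K$ and $\tau=\exp(-\sqrt K)$, the side message fits when $K$ is large.

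{\em Transmission.} The packets attached to a node $v$ of level $t$ form an element $z_v$ of a set $\cZ_t$ with $|\cZ_t|=2^{KB\ell_t/\mu}\le q^{\eta\ell_t}$. Alice draws a fresh uniform {\em seed} $\omega_v\in[\ell_t^2]$ and sends
\[
\bx_v=E_t(a_v,z_v,\omega_v),
\]
where the inner codes $E_t:\cA_t\times\cZ_t\times[\ell_t^2]\to\Sigma^{\ell_t}$ are chosen in Lemma~\ref{lem:inner} below.

Labels and packets do not depend on the seeds. Moreover, since Calvin is online:
\begin{quote}
($*$) The received word in stages $1,\dots,t$ is determined by the matchings and seeds of these stages, and by the coins used to form and encode $U_1,\dots,U_{t-1}$.
\end{quote}

\paragraph{Scores and inner codes}
Bob gives each possible label $a$ of each node $v$ a {\em score} $\sigma_v(a)$. Informally, it is the information per symbol that he would still be missing if $a$ were the true label. At level $0$ all scores equal $\sigma_0=\kappa/(\ell_0\log q)$, which satisfies $\tau<\sigma_0\le\min\{K,RK+1\}$. For $v$ of level $t\ge1$ and $a=((i_j,a_j))_{j\in[Q]}$, define
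\begin{align*}
\pi_v(a)&=\frac1Q\sum_{j\in[Q]}\sigma_{v[j,i_j]}(a_j),\qquad
\delta_v(a)=\min_{z,\omega}\Delta\big(\by_v,E_t(a,z,\omega)\big),\\
\sigma_v(a)&=\Big(\pi_v(a)-\big(I(\delta_v(a))-\eta\big)^+\Big)^+ .
\end{align*}
All scores lie in $[0,K]$. Let $\cL_v=\{a:\pi_v(a)\le\eta\}$.

The functions $\pi_v$ and $\sigma_v$ are computed from $O(\ell_0)$ received symbols, by a rule that depends only on the level. The function $\pi_v$, and hence the list $\cL_v$, uses only stages before $t$. In this paragraph and the next lemma, implied constants may depend on all constants chosen before $\ell_0$.

\begin{lemma}\label{lem:inner}
For large $\ell_0$ there are inner codes $E_1,\dots,E_K$, independent of $n$, such that the following hold for every $\by$ and every node $v$ of level $t\ge1$.
\begin{enumerate}
\item[(a)] For every $s\ge0$, each of the sets $\{a:\pi_v(a)\le s\}$ and $\{a:\sigma_v(a)\le s\}$ has at most $\ell_0^{O(1)}q^{s\ell_t}$ elements.
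\item[(b)] For every $a\in\cA_t$ and $z\in\cZ_t$, all but a fraction $\e_1$ of the seeds $\omega$ satisfy
\begin{equation}\label{eq:far}
\Delta\big(E_t(a,z,\omega),E_t(a',z',\omega')\big)>\theta-\e_1\quad\text{for all $a'\in\cL_v$, $z'\ne z$ and $\omega'$.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\sigma_v$ in (a) holds at level $0$, since $|\cA_0|=q^{\sigma_0\ell_0}$. Suppose that $E_1,\dots,E_{t-1}$ have been chosen, and write $\ell=\ell_t$.

If $\pi_v(a)\le s$, the integers $s_j=\lceil\ell_{t-1}\sigma_{v[j,i_j]}(a_j)\rceil$ lie in $[0,K\ell_{t-1}]$ and sum to at most $s\ell+Q$. There are $\ell_0^{O(1)}$ choices for all the $i_j$ and $s_j$. By induction, each choice allows at most $\ell_0^{O(1)}q^{\sum_js_j}$ labels. This proves (a) for $\pi_v$.

Let $\cF$ be the family of all sets $\{a:\pi_v(a)\le s\}$ that arise at level $t$, over all $n$, $v$, $\by$ and $s$. There are $2^{O(\ell_0)}$ possible functions $\pi_v$, and each has at most $|\cA_t|+1=2^{O(\ell_0)}$ sublevel sets. Hence $|\cF|=2^{O(\ell_0)}$.

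Choose all values of $E_t$ independently and uniformly. Fix $\cL\in\cF$ and a ball of radius $\delta\in\{0,1/\ell,\dots,1\}$. The number of triples $(a,z,\omega)$ with $a\in\cL$ whose codeword falls in the ball has mean at most
\[
e(\cL,\delta)=|\cL|\,\ell^2q^{(\eta-I(\delta))\ell}.
\]
It exceeds $6e(\cL,\delta)+\ell^2$ with probability at most $2^{-\ell^2}$. By a union bound, with probability $1-o(1)$ as $\ell_0\to\infty$, this happens for no $\cL$ and no ball.

Now count the labels with $\sigma_v(a)\le s$ and $\delta_v(a)=\delta$. If $I(\delta)\le\eta$, they have $\pi_v(a)\le s$, and the bound for $\pi_v$ applies. Otherwise they belong to $\cL=\{a:\pi_v(a)\le s+I(\delta)-\eta\}$, and each has a codeword within distance $\delta$ of $\by_v$. The bound for $\pi_v$ gives $e(\cL,\delta)\le\ell_0^{O(1)}q^{s\ell}$. Summing over the $\ell+1$ values of $\delta$ proves (a) for $\sigma_v$.

For (b), fix $a$, $z$ and a set in $\cF$ that arises as some $\cL_v$. By (a) it has at most $q^{2\eta\ell}$ elements. Condition on all codewords with $z'\ne z$. The seeds then violate~\eqref{eq:far} independently, each with probability at most
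\[
\ell^2q^{3\eta\ell}q^{-I(\theta-\e_1)\ell}\le\ell^2q^{-\eta\ell}\le\e_1/6.
\]
More than $\e_1\ell^2$ of them do so with probability at most $2^{-\e_1\ell^2}$. There are $2^{O(\ell_0)}$ choices of $a$, $z$ and the set, so a suitable $E_t$ exists.
\end{proof}

From now on $\ell_0$ is fixed. The inner codes and the rules that produce Bob's lists are finite tables.

\paragraph{Decay of the true scores}
Let $\bs_t$ be the average of $\sigma_v(a_v)$ over the nodes of level $t$. Each node of level $t-1$ is a child of exactly one node of level $t$. Therefore
\begin{equation}\label{eq:mono}
\bs_t\le\avg_{v\text{ of level }t}\pi_v(a_v)=\bs_{t-1}.
\end{equation}
Let $t^*$ be the first $t\ge1$ with $\bs_t\le\tau$, and let $t^*=K$ if there is none. The next lemma says that almost no information is wasted up to stage $t^*$, however Calvin distributes his errors.

\begin{lemma}\label{lem:decay}
Except with probability $2^{-\Omega(n)}$,
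\[
\sum_{t=1}^{t^*}\ \avg_{v\text{ of level }t}I(p_v)\le(R+\e)K .
\]
\end{lemma}

\begin{proof}
We first show that the merging evens out the true scores. Fix $t$ and condition on the coins listed in ($*$) for the first $t-1$ stages. This fixes the true scores of level $t-1$ and leaves the matchings of stage $t$ uniform.

For $v$ of level $t$, the expectation of $\pi_v(a_v)$ is the average, over the edges of $v$, of the mean true score of the adjacent cell. By Fact~\ref{f:exp}, these expectations have mean square deviation at most $\lambda^2K^2$ from $\bs_{t-1}$. Children from different cells are independent. Children from the same cell are sampled without replacement, so their scores have non-positive covariance. Thus $\pi_v(a_v)$ has variance at most $K^2/Q\le\lambda^2K^2$. It follows that
\[
Y_t=\avg_{v\text{ of level }t}|\pi_v(a_v)-\bs_{t-1}|
\]
has expectation at most $2\lambda K=\eta\tau/2$. Changing the matching of one cell changes $Y_t$ by at most $K/n_t$. By McDiarmid's inequality, $Y_t\le\eta\tau$ for all $t$, except with probability $2^{-\Omega(n)}$. Assume that this holds.

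Let $f_v=(I(p_v)-\eta)^+\in[0,1]$, and let $\bar f_t$ be its average over level $t$. Since $\delta_v(a_v)\le p_v$, we have $\sigma_v(a_v)\le(\pi_v(a_v)-f_v)^+$. Also $(s-f)^+\le s-\min\{s,1\}f$ for $s\ge0$ and $f\in[0,1]$. Replacing $\pi_v(a_v)$ by $\bs_{t-1}$ and averaging gives
\[
\bs_t\le\bs_{t-1}-\min\{\bs_{t-1},1\}\,\bar f_t+\eta\tau .
\]
Let $\Phi(s)=s$ for $s\ge1$ and $\Phi(s)=1+\ln s$ for $0<s\le1$. This function is increasing and concave, with derivative $1/\min\{s,1\}$. For $t<t^*$ both $\bs_{t-1}$ and $\bs_t$ exceed $\tau$, so $\Phi(\bs_t)\le\Phi(\bs_{t-1})-\bar f_t+\eta$. Summing,
\[
\sum_{t<t^*}\bar f_t\le\Phi(\sigma_0)-\Phi(\tau)+\eta K\le RK+\sqrt K+\eta K .
\]
Finally $I(p_v)\le f_v+\eta$, and stage $t^*$ contributes at most $1$. The sum in the lemma is thus at most $RK+\sqrt K+1+2\eta K$. This is at most $(R+\e)K$ for large $K$.
\end{proof}

\paragraph{The simulated packet channel}
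To read the packets of a node $v$ of level $t$, Bob finds the triple $(a,z,\omega)$ with $a\in\cL_v$ whose codeword is closest to $\by_v$, breaking ties by a fixed rule. If the distance is $\hat\delta$, he outputs the packets in $z$, each with weight $(\theta-2\hat\delta)^+$. If $\cL_v$ is empty he outputs zero packets with weight $0$. Reading one packet in this way takes $O(1)$ queries to $\by$ and polylogarithmic time.

Bob uses this rule in every stage, including early stages in which $\cL_v$ may miss the true label. He does not need to know $t^*$.

\begin{lemma}\label{lem:gain}
Except with probability $2^{-\Omega(n)}$, we have $t^*<K$, and for every $t\le t^*$ the packets of stages $t+1,\dots,K$ have average gain at least $\e/2$.
\end{lemma}

\begin{proof}
For a node $v$ of level $t\ge1$, put $\nu_v=\ell_t/n$ and
\[
\phi_v=\begin{cases}\min\{0,\theta-2p_v\}&\text{if }t\le t^*,\\ \theta-2p_v&\text{if }t>t^*.\end{cases}
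\]
Let $A$ be the set of nodes of levels $1,\dots,t^*$ with $\theta-2p_v>0$. By Lemma~\ref{lem:decay} we may assume $\sum_{v\in A}\nu_vI(p_v)\le R+\e$. Lemma~\ref{lem:budget} then gives $\sum_v\nu_v\phi_v\ge\e$. The terms of level at most $t^*$ are non-positive. Hence $t^*<K$, and
\begin{equation}\label{eq:phi}
\sum_{v\text{ of level}>t}\nu_v\phi_v\ge\e\qquad\text{for every }t\le t^*.
\end{equation}

Call $v$ {\em exceptional} if $(a_v,z_v,\omega_v)$ violates~\eqref{eq:far}, or if its level exceeds $t^*$ and $a_v\notin\cL_v$. By ($*$), the seeds of a stage are independent of the labels, packets and lists of that stage. So by Lemma~\ref{lem:inner}(b) and Hoeffding's inequality, at most a fraction $2\e_1$ of each level is exceptional for the first reason, except with probability $2^{-\Omega(n)}$. By~\eqref{eq:mono} and Markov's inequality, at most a fraction $\tau/\eta\le\e_1$ of each level is exceptional for the second reason.

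We claim that each packet of a non-exceptional node has gain at least $\phi_v-2\e_1$. If Bob finds a triple with $z\ne z_v$, then~\eqref{eq:far} and the triangle inequality give $\hat\delta\ge\theta-\e_1-p_v$. The gain is then at least
\begin{equation}\label{eq:wrong}
-(\theta-2\hat\delta)^+\ge\min\{0,\theta-2p_v-2\e_1\}.
\end{equation}
In all other cases the gain is non-negative. This proves the claim for levels up to $t^*$. At a higher level $a_v\in\cL_v$, so $\hat\delta\le p_v$. If $z=z_v$, the gain is at least $\theta-2p_v$. If $z\neq z_v$, the two bounds on $\hat\delta$ give $\theta-2p_v\le\e_1$, so the right side of~\eqref{eq:wrong} equals $\phi_v-2\e_1$. The claim follows.

A packet of an exceptional node has gain at least $-1\ge\phi_v-2$. By~\eqref{eq:phi}, the total gain after stage $t$, divided by the number $n/\mu$ of all packets, is at least $\e-2\e_1-6\e_1=\e/2$. The average over the packets after stage $t$ is no smaller.
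\end{proof}

\begin{lemma}\label{lem:side}
Except with probability $2^{-\Omega(\log^2n)}$, we have $t^*<K$, and the decoder of Theorem~\ref{the:packet} returns every bit of $U_1,\dots,U_{t^*}$ correctly.
\end{lemma}

\begin{proof}
Fix $t<K$, and fix all of Alice's coins except those with which she encodes $U_t$. Then $U_t$, the labels, the seeds and the other lanes are fixed. What Bob reads in lane $t$ is now a function of what Alice puts in lane $t$. His output for a node depends on $\by$ only up to the end of that node's interval. Since Calvin is online, it depends only on the packets up to that point. Every $\ell_{t'}$ divides $\ell_K$, which divides the stage length. So lane $t$ is a $\Lambda$-online packet channel with $\Lambda=\ell_K/\mu$.

By Theorem~\ref{the:packet}, the probability that this lane has average gain at least $\e/2$ and yields a wrong bit is $2^{-\Omega(\log^2n)}$. Take a union bound over $t$ and apply Lemma~\ref{lem:gain}.
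\end{proof}

\paragraph{Bob's decoder}
To find $u_j$, Bob makes attempts $t=1,\dots,K-1$ until one is accepted, and outputs $0$ if none is. In attempt $t$ he obtains the bits of $U_t$ that he needs by local decoding from lane $t$.
\begin{enumerate}
\item He defines an estimate $\tilde u$ of $u$, to be evaluated only where needed. For $v$ of level $t$, let $\hat a_v$ be the first label with $\sigma_v(\hat a_v)\le\sqrt\tau$ that matches the hash in part (i) of $U_t$, or a default label if there is none. To estimate a block of $u$, he inspects the at most $Q^t$ nodes $v$ of level $t$ whose labels could name it. He takes the first value that some $\hat a_v$ proposes for it, or zero if there is none.
\item He reads the shift in part (ii) and evaluates $\tilde u$ on the line through position $j$. He corrects these $L$ bits using the syndrome of that line.
\item He accepts if the corrected line matches its hash in part (iii). In that case he outputs its entry at position $j$.
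\end{enumerate}
An attempt uses $O(L)$ direct queries to $\by$ and $O(L\log n)$ bits of $U_t$. By Theorem~\ref{the:packet}, the total number of queries and the running time are $O(\log^cn)$ for an absolute constant $c$. Alice's encoder takes time $O(n\log^cn)$.

\begin{claim}\label{cl:final}
Fix $j$ and $t<K$, and run attempt $t$ with the true $U_t$. Except with probability $2^{-\Omega(\log^2n)}$, it does not accept a wrong line, and it accepts the correct line if $\bs_t\le\tau$.
\end{claim}

\begin{proof}
Condition on the coins listed in ($*$). This fixes the true labels and all scores of level $t$. The coins of the three parts of $U_t$ remain independent and uniform.

Neither the true line nor the line produced in Step 2 depends on the key in part (iii). By Fact~\ref{f:hash}, a wrong line is accepted with probability at most $L2^{-\log^2n}$.

Now suppose $\bs_t\le\tau$. By Markov's inequality, at most a fraction $\sqrt\tau$ of the nodes of level $t$ have $\sigma_v(a_v)>\sqrt\tau$. By Lemma~\ref{lem:inner}(a) and Fact~\ref{f:hash}, the probability that some wrong label of score at most $\sqrt\tau$ matches the hash of $a_v$ is at most $\ell_0^{O(1)}q^{-\sqrt\tau\ell_t}$. This is at most $\sqrt\tau$ because $\ell_0$ is large. The keys are independent, so except with probability $2^{-\Omega(n)}$, at most a fraction $3\sqrt\tau$ of the nodes have $\hat a_v\ne a_v$.

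A block of $\tilde u$ can be wrong only if it is named by $a_v$ or by $\hat a_v$ for such a node $v$. Hence $\tilde u$ has at most $6\sqrt\tau\,k\le6\sqrt\tau\,LW$ wrong bits. These errors do not depend on the shift in part (ii). The line through $j$ meets the other rows in independent uniform positions. By Hoeffding's inequality it contains at most $7\sqrt\tau\,L$ errors, counting a possible error at $j$, except with probability $2^{-\Omega(L)}$. By Fact~\ref{f:code}, Step 2 then returns the true line, and Step 3 accepts it.
\end{proof}

Apply Claim~\ref{cl:final} to all $t<K$, and apply Lemma~\ref{lem:side}. Except with probability $2^{-\Omega(\log^2n)}$, Bob's first $t^*$ attempts use the true side messages and none accepts a wrong line. Also $t^*<K$, so $\bs_{t^*}\le\tau$, and attempt $t^*$ accepts if it is reached. Thus Bob outputs $u_j$. This proves Theorem~\ref{the:main}.
\hfill\rule{1.5ex}{1.5ex}

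\section{Conclusion}\label{sec:conc}

Over every fixed alphabet, each rate below the online capacity is achievable with polylogarithmic local decoding. This includes large fixed alphabets, where causality brings almost no gain in rate.

Three questions remain. The first is the exact locality, which lies between $\log n$ and $\log^cn$. The second is the dependence on the gap to capacity, which our staged merging makes very poor. The third concerns adversaries who can look ahead by a constant fraction of the block. Our recursion needs a growing number of rounds in which Calvin commits before Alice draws her coins. It therefore does not apply to such adversaries, nor to omniscient ones.

\appendix

\section{List of parameters}

Table~\ref{table:1} lists the constants of Section~\ref{sec:main} in the order in which they are chosen. Each row depends only on $q$, $p$, $R$ and the rows above it.

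\begin{table}[h]
\centering
\begin{tabular}{|l|l|p{7.6cm}|}
\hline
Constant & Role & Requirement\\ \hline
$\e,\ \e_1$ & slack in Calvin's budget & Lemma~\ref{lem:budget}; $\e_1=\e/16$\\ \hline
$\eta$ & rate spent on packets & $4\eta=\min\{\e,I(\theta-\e_1)\}$\\ \hline
$B,\ \rho$ & lane width and rate & Theorem~\ref{the:packet} with gain $\e/2$\\ \hline
$K,\ \tau,\ \mu$ & stages, target score, spacing & $\sqrt K+1\le\e K/2$; $\tau<RK$; $\tau\le\eta\e_1$; Fact~\ref{f:code} holds for $7\sqrt\tau$; $U_t$ fits in its lane\\ \hline
$\lambda,\ Q$ & merging graph & Fact~\ref{f:exp} with $\lambda=\eta\tau/(4K)$\\ \hline
$\ell_0$ & inner length & Lemma~\ref{lem:inner} and Claim~\ref{cl:final}; $\sqrt\tau\,\ell_0\ge1$; $\sigma_0\le K$\\ \hline
\end{tabular}
\caption{The constants in the proof of Theorem~\ref{the:main}.}
\label{table:1}
\end{table}

\section{Proof of Theorem~\ref{the:lower}}

Following~\cite{KT00,DJKLR02}, we show that a decoder with few queries would allow every message bit to be predicted from a small random sample of the codeword. We may assume $R\le1$. Let $\zeta=R/100$, and suppose that Bob makes at most $h\le\log n/(2\log(q/\zeta))$ queries.

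His decoder for bit $j$ is a distribution over decision trees, each with fewer than $q^h$ internal nodes. Call a position {\em heavy} if it appears in the random tree with probability more than $q^h/(pn)$. There are at most $pn$ heavy positions. Let Calvin overwrite them with a fixed symbol, which is an online strategy. Let $f_j(\bx)$ be the probability that Bob then outputs $1$ when $\bx$ is sent.

Let $S$ contain each position independently with probability $\zeta$. For a given tree, let $P$ be the set of non-heavy positions it queries on the corrupted word, and let $o\in\{0,1\}$ be its output. Define
\[
\hat f_j=\mathbb{E}_{\rm tree}\big[\,o\cdot\zeta^{-|P|}\cdot{\bf 1}\{P\subseteq S\}\,\big].
\]
This can be computed from $S$ and $\bx_S$, and its expectation over $S$ is $f_j(\bx)$. The terms of two trees are independent if their sets $P$ are disjoint, and otherwise have covariance at most $\zeta^{-h}$. For two independent trees, these sets meet with probability at most $hq^h/(pn)$. So for every $\bx$ the variance of $\hat f_j$ is at most $h(q/\zeta)^h/(pn)=o(1)$.

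Guessing $1$ with probability $\min\{\hat f_j,1\}$ therefore predicts $u_j$ with probability at least $2/3-o(1)\ge0.6$. Take $u$ uniform. By Fano's inequality, the mutual information between $u$ and $(S,\bx_S)$ is at least $(1-H_2(0.4))k>0.02Rn\log q$. But $S$ is independent of $u$, so this information is at most $\zeta n\log q=0.01Rn\log q$. This is a contradiction.
\hfill\rule{1.5ex}{1.5ex}

\end{document}
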